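# What the odor cannot be: The limits of elimination with independent receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A silent receptor rules out every odorant that binds to it. We determine how far such reasoning can go when the decoder uses every consequence of the fact that concentrations are nonnegative. We consider noiseless receptors whose sensitivities to $N$ odorants are drawn independently, from an arbitrary distribution for each receptor, and a $K$-component odor chosen independently of the sensitivities. As $N/K\to\infty$, uniformly in $K$, the best distributions require $(1+o(1))K\ln(N/K)/\kappa_K$ receptors to identify the odor by elimination. Here $\kappa_K$ is the value of a variational problem for one receptor. We prove that $1.13<\kappa_K\le 1+\ln 2$ for all $K$, and that $1.166<\kappa_K<1.314$ for large $K$. Thus, in this model and for large $K$, the greatest possible saving over the scheme of Singh, Tchernookov and Balasubramanian is a factor between 3.16 and 3.57, and the best sensitivities need fewer than half as many receptors as Gaussian ones. If elimination uses responses only as upper bounds, together with the total concentration, the greatest saving is exactly a factor $e$.

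## I. Introduction

A nose has far fewer receptor types than there are odorants, but a natural odor contains few components, and none has a negative concentration. Singh, Tchernookov and Balasubramanian [1] built a decoder on these facts. It discards the odorants that bind to silent receptors and then solves for the concentrations of the rest. Their sensitivities are independent random variables, and their decoder never imposes sparsity on its answer. At the best binding probability it needs about $eK\ln(N/K)$ receptors to find $K$ odorants among $N$.

Earlier work suggests that the constant $e$ can be lowered. The elimination step is the COMP algorithm of group testing [2], for which giving all odorants equally many receptors yields the constant $1/\ln^2 2\approx2.08$ [3]. More generally, uniqueness of a nonnegative solution is a question about the faces of a polytope [4]. For Gaussian sensitivities, Donoho and Tanner found the constant 2 [5], and their threshold is shared by a broad class of sub-Gaussian ensembles [6]. Kaibel found the threshold for uniform binary entries and fixed $K$ [7], using the large-deviation method of Dyer, Füredi and McDiarmid [8]. The smallest constant we know of for a positivity-based decoder with independent entries is due to Li, Zhang and Zhang [9]. With extremely heavy-tailed entries, they recover a nonnegative vector to a prescribed additive accuracy from about $K\ln N$ measurements.

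These results concern particular ensembles. No general lower bound follows from counting, because responses are real numbers, and $2K$ suitably coordinated receptors together with the total concentration suffice for any $N$ [4,10].

Here we find the best constant over all distributions of independent sensitivities. The lower bound assumes nothing about moments, tails, sparsity or signs. A matching construction works for every $K$ and lowers the constant below 1. To our knowledge, both the lower bound and the possibility of a constant below 1 for large $K$ are new.

## II. Results

### A. Eliminating odorants with virtual receptors

There are $M$ receptors and $N$ odorants. The sensitivity matrix $S$ has independent entries, and those in row $i$ have distribution $\mu_i$. Each $\mu_i$ is an arbitrary distribution on $\mathbb R$ and may depend on $N$ and $K$. Negative, inhibitory sensitivities are allowed. We write $S_j$ for column $j$. The odor is a vector $c\ge0$ whose support $T$ has size $K$ and is independent of $S$.

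The decoder knows $S$ and the drives $y=Sc$. In the competitive binding model used in [1], the response $R_i=y_i/(1+dy_i)$ determines $y_i$. The decoder also knows the total concentration $c_{\rm tot}=\sum_jc_j$, which costs one more receptor with constant sensitivity.

A *virtual receptor* is a pair $(w,b)\in\mathbb R^M\times\mathbb R$ whose effective sensitivities
$$V_j=w\cdot S_j-b$$
are all nonnegative. Its drive $\sum_jV_jc_j=w\cdot y-bc_{\rm tot}$ is known to the decoder. If this drive vanishes, the virtual receptor is *silent*, and every odorant with $V_j>0$ is absent.

*Complete elimination* uses all silent virtual receptors. *Excitatory elimination* uses those with $w\ge0$, which pool receptors with nonnegative weights and subtract one global signal. The odorants that are not eliminated *survive*. A sum of silent virtual receptors is again one, so in either case a single virtual receptor eliminates everything that can be eliminated.

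By linear programming duality, odorant $j$ survives complete elimination exactly when some $c'\ge0$ with $Sc'=y$ and total $c_{\rm tot}$ has $c'_j>0$. Thus no valid deduction from nonnegativity eliminates more. Excitatory elimination corresponds in the same way to the weaker constraint $Sc'\le y$. Both can be carried out by linear programming.

The decoder of [1] takes $b=0$ and lets $w$ indicate the silent receptors. If the binding probability is $s$, about a fraction $q=(1-s)^K$ of the receptors is silent. An absent odorant then survives with probability about $q^{qM/K}$, which is at best $e^{-M/(eK)}$. Inversion requires at most $M$ survivors, and this gives the benchmark $M\sim eK\ln(N/K)$.

### B. Counting the receptors

Let $X,X_1,\dots,X_K$ be independent with a bounded distribution $\mu$, and let $\bar X$ be the mean of $X_1,\dots,X_K$. Define
$$\Lambda(\theta)=\ln \mathbb E e^{\theta X},\qquad I(x)=\sup_{\theta\in\mathbb R}[\theta x-\Lambda(\theta)],\qquad Z_K=K\,I(\bar X).$$
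The score $Z_K$ measures how unusual the $K$ present odorants look to one receptor. Its largest possible mean is
$$\kappa_K=\sup_{\mu\ \text{bounded}}\mathbb E Z_K. \tag{1}$$
We write $Z_K^+$ and $Z_K^-$ for the scores obtained by restricting to $\theta\ge0$ and to $\theta\le0$.

In the next two theorems, $\kappa=\kappa_K$ for complete elimination and $\kappa=1$ for excitatory elimination. We fix $0<\varepsilon<1$ and assume that $N/K$ exceeds a constant depending only on $\varepsilon$. There is no other restriction on $K\ge1$.

**Theorem 1 (lower bound).** *Suppose that $M\le(1-\varepsilon)K\ln(N/K)/\kappa$. Then, for every choice of $\mu_1,\dots,\mu_M$, with probability at least $1-\varepsilon$ at least $K(N/K)^{\varepsilon/2}$ absent odorants survive.*

The survivors then far outnumber the receptors, so inversion is underdetermined. In the complete case, a different odor has the same responses and the same total concentration. Hence neither nonnegative least squares nor $\ell_1$ minimization has $c$ as its unique solution.

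**Theorem 2 (construction).** *There are distributions $\mu_1,\dots,\mu_M$ on $[0,1]$, with $M+1\le(1+\varepsilon)K\ln(N/K)/\kappa$, such that with probability at least $1-\varepsilon$ no absent odorant survives and the linear equations for the remaining concentrations have a unique solution.*

Geometrically, consider $N$ independent points drawn from a product measure on $\mathbb R^M$. The theorems give, to leading order, the least dimension in which a typical set of $K$ points can span a face of their convex hull.

The link to Eq. (1) is that a silent virtual receptor defines a halfspace containing the $K$ present columns. Chernoff's bound suggests that the smallest such halfspace has probability about $\exp(-M\,\mathbb EZ_K/K)$. Proving this kind of estimate for arbitrary distributions requires reversing Chernoff's bound without assumptions on the tails. We do so with an exponential tilt whose density is capped, and show that the cap matters in too few coordinates to affect most of the present odorants (SI, Sec. S2). In the construction, a small fraction of broadly tuned binary receptors turns an approximately silent virtual receptor into an exactly silent one (SI, Sec. S3).

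### C. Choosing the sensitivities

**Theorem 3 (the constants).** *For every $K$,*
$$\sup_{\mu\ \text{bounded}}\mathbb EZ_K^-=1,\qquad 1+e^{-2}\le\kappa_K\le1+\ln2 .$$
*Moreover $\kappa_1=1+\ln 2$, and*
$$1.166<\liminf_{K\to\infty}\kappa_K\le\limsup_{K\to\infty}\kappa_K\le\ln(1+e)<1.314 .$$

The excitatory optimum is approached by the power law $P(X\le x)=x^\alpha$ on $[0,1]$ as $\alpha\to0$. The strongest present ligand of a receptor then acts as a threshold, and the receptor is effectively silent for all stronger ligands. This mechanism is the one found in [9].

To exceed 1, we give each odorant the maximal sensitivity with probability of order $1/K$, and use the power law otherwise. The receptor usually supplies the graded silence just described. Occasionally it responds very strongly, and it then enters the virtual receptor with a negative weight.

For large $K$ the comparison is as follows.

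| Sensitivities and decoder | $M/[K\ln(N/K)]$ as $N/K\to\infty$ |
|---|---|
| Sparse binding, silent receptors [1] | $e\approx2.72$ |
| Gaussian, complete elimination [5] | $2$ |
| Best independent, excitatory elimination | exactly $1$ |
| Best independent, complete elimination | $1/\kappa_K$, between $0.76$ and $0.86$ |

## III. Discussion

The proposal of [1] was that silence is the most useful part of a receptor code. Our results give this a quantitative form. For large $K$, evidence that responses are small achieves between 76% and 86% of the efficiency of all deductions from nonnegativity. Inhibitory sensitivities cannot improve the optimum, since Theorem 1 allows them and Theorem 2 does without them.

Independence is essential. Take distinct positive numbers $t_j$ and let $S_{ij}=t_j^{\,i}$ for $i\le2K$. Then $V_j=\prod_{k\in T}(t_j-t_k)^2$ is a silent virtual receptor that eliminates every absent odorant; this is the cyclic polytope [10]. Likewise, Theorem 1 does not constrain decoders that search directly for the sparsest explanation.

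Our results are asymptotic and concern a typical odor. They assume exact responses, and the efficient distributions span a very wide range of sensitivities, so we make no claim about performance in noise or at biological values of $N$. We have characterized $\kappa_K$ exactly by Eq. (1), but for $K\ge2$ we have only bounded its numerical value.

---

# Supplementary Information

We write $x_+=\max(x,0)$ and $\phi(f)=f\ln f-f+1\ge0$.

## S1. The score of a single receptor

In this section $\mu$ is bounded. Let $D(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$. This is the relative entropy, with respect to $\mu$, of the distribution with density $e^{\theta x-\Lambda(\theta)}$.

**Lemma 1.** *For $t\ge0$, $P(Z_K^\pm>t)\le e^{-t}$. Hence $P(Z_K>t)\le2e^{-t}$, $\mathbb EZ_K^-\le1$ and $\mathbb EZ_K\le1+\ln2$.*

*Proof.* The event $Z_K^+>t$ is the union over $\theta>0$ of the nested events $\sum_jX_j>(t+K\Lambda(\theta))/\theta$. Each has probability at most $e^{-t}$ by Markov's inequality. The case of $Z_K^-$ is symmetric. Finally, $Z_K=\max(Z_K^+,Z_K^-)$ and $\int_0^\infty\min(1,2e^{-t})\,dt=1+\ln2$. ∎

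Almost all of the score can be obtained with fluctuations bounded independently of $\mu$ and $K$.

**Lemma 2.** *Let $t\ge1$. There is a bounded continuous function $\hat\theta$ of $\bar X$ such that $KD(\hat\theta)\le t$ and the variables $\ell_j=\hat\theta X_j-\Lambda(\hat\theta)$ satisfy*
$$\sum_j\ell_j\ge0,\qquad \mathbb E\sum_j\ell_j\ge\mathbb EZ_K-3(1+t)e^{-t},\qquad \mathbb E\sum_j\ell_j^2\le C(t),$$
*where $C(t)$ depends only on $t$. The same holds with $Z_K^-$ in place of $Z_K$ and with $\hat\theta\le0$.*

*Proof.* If $\mu$ is a point mass, take $\hat\theta=0$. Otherwise $\Lambda$ is strictly convex. Since $D'=\theta\Lambda''$, the set $\Theta=\{\theta:KD(\theta)\le t\}$ is an interval containing 0.

If $Z_K\le t$, the supremum defining $Z_K$ can be restricted to $\Theta$. Indeed, suppose $\bar X\ge\mathbb EX$; the other case is symmetric. By concavity we need only consider $\theta\ge0$ with $\Lambda'(\theta)\le\bar X$, and for these $KD(\theta)\le K[\theta\bar X-\Lambda(\theta)]\le t$.

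Lemma 1 gives $\mathbb E[Z_K;Z_K>t]\le2(1+t)e^{-t}$. By monotone convergence, the first two claims therefore hold when $\hat\theta$ maximizes $\theta\bar X-\Lambda(\theta)$ over a large enough compact interval $[\theta_-,\theta_+]\subset\Theta$ containing 0. For $Z_K^-$, take $\theta_+=0$.

For the third claim, put
$$h_j=\theta_+X_j-\Lambda(\theta_+),\quad B=\{j:h_j<-1\},\quad \Phi=\sum_j\phi(e^{h_j}),\quad G=\sum_{j\notin B}h_j .$$
Then $\mathbb E\Phi=KD(\theta_+)\le t$. Since $\phi(e^h)>1/4$ for $h<-1$, we have $P(j\in B)\le4t/K$, and so $\mathbb Ee^G\le(1+4t/K)^K\le e^{4t}$.

Suppose $\hat\theta=\rho\theta_+$ with $0\le\rho\le1$. Then $\ell_j=\rho h_j+d$, where $d=\rho\Lambda(\theta_+)-\Lambda(\rho\theta_+)$. As a function of $\rho$, $d$ is concave, vanishes at 0 and 1, and has slope $-D(\theta_+)$ at 1. Thus $0\le d\le t/K$.

For $h\ge-1$ we have $\phi(e^h)=\int_0^hse^s\,ds\ge h^2/(2e)$. Hence $\sum_{j\notin B}\ell_j^2\le4e\Phi+2t^2$. For $j\in B$ we have $\ell_j\le d$, so $|\ell_j|\le2d-\ell_j$. Using $\sum_j\ell_j\ge0$,
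$$\sum_{j\in B}|\ell_j|\le2d|B|+\sum_{j\notin B}\ell_j\le G_++2t .$$
Therefore, whenever $\hat\theta\ge0$,
$$\sum_j\ell_j^2\le4e\Phi+2t^2+(G_++2t)^2 .$$
The mean of the right side is bounded in terms of $t$. The case $\hat\theta\le0$ is symmetric. ∎

**Lemma 3.** *For every $\delta>0$ there is $\beta>0$ such that $\kappa_k\le\kappa_K+\delta$ whenever $(1-\beta)K\le k\le K$.*

*Proof.* Assume $\beta\le1/2$. Apply Lemma 2 to $X_1,\dots,X_k$, and put
$$Y=\sum_{j\le k}\ell_j,\qquad W=\sum_{j=k+1}^K[\hat\theta X_j-\Lambda(\hat\theta)].$$
Given the first $k$ samples, $e^W$ is a likelihood ratio with relative entropy $(K-k)D(\hat\theta)\le2\beta t$. Pinsker's inequality gives $\mathbb E(1-e^W)_+\le\sqrt{\beta t}$. Since $\min(t,x)\le(1+t)(1-e^{-x})$ for $x\ge0$,
$$Z_K\ge(Y+W)_+\ge\min(Y,t)-(1+t)(1-e^W)_+ .$$
Also $\mathbb E(Y-t)_+\le2e^{-t}$, because $Y\le Z_k$. Thus
$$\mathbb EZ_K\ge\mathbb EZ_k-5(1+t)e^{-t}-(1+t)\sqrt{\beta t}.$$
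Choose $t$ large and then $\beta$ small. ∎

## S2. Lower bound on the number of receptors

### A. Reversing Chernoff's bound

Reversing exponential bounds by truncation is an established idea [11]. We need the following form, which describes a rare halfspace under any product measure.

**Lemma 4.** *Let $X=(X_1,\dots,X_M)$ have independent real coordinates. Let $L>0$, $A\ge e^2$ and $\Delta=\sqrt{2L(2+\ln A)}$. Suppose that $H=\{x:u\cdot x\ge b\}$ has $P(X\in H)<\frac12e^{-L-\Delta}$. Then there are $\tau\ge0$ and functions $g_i(x)=\tau u_ix-a_i$ such that*

1. $\mathbb E\min(A,e^{g_i(X_i)})=1$ *for every $i$;*
2. $\sum_iP(g_i(X_i)>\ln A)\le L/A$;
3. $\sum_ig_i(x_i)\ge L-\Delta$ *for every $x\in H$.*

*Proof.* Choose $\gamma>0$ so small that $P(u\cdot X\ge b-\gamma)<\frac12e^{-L-\Delta}$.

The expectation in (1) is continuous in $(\tau,a_i)$. As $a_i$ increases, it decreases from $A$ to 0, strictly wherever it is below $A$. So (1) defines $a_i$ as a continuous function of $\tau$. Put
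$$f_i=\min(A,e^{g_i}),\qquad \mathcal D(\tau)=\sum_i\mathbb Ef_i\ln f_i=\sum_i\mathbb E\phi(f_i).$$
The function $\mathcal D$ is continuous and nonnegative, and $\mathcal D(0)=0$. We may therefore fix $\tau$ with $\mathcal D(\tau)+\tau\gamma=L$. Claim (2) follows from $\phi(A)\ge A$ and $\mathcal D\le L$.

Next we use the inequality $f\ln^2f\le(2+(\ln f)_+)\phi(f)$. With $l=\ln f$, it says that $l-1+e^{-l}\ge l^2/(2+l_+)$. For $l\le0$ this follows from the Taylor series. For $l\ge0$ it is equivalent to $l-2+(2+l)e^{-l}\ge0$, whose left side is increasing and vanishes at 0.

Under the probability measure with density $\prod_if_i$, the variable $\ell=\sum_i\ln f_i$ thus has mean $\mathcal D$ and variance at most $(2+\ln A)L=\Delta^2/2$. By Chebyshev's inequality, the event $|\ell-\mathcal D|\le\Delta$ has probability at least $1/2$ under that measure. Its original probability is then at least $\frac12e^{-L-\Delta}$. So it contains a point $x'$ with $u\cdot x'<b-\gamma$. Since $g_i\ge\ln f_i$, every $x\in H$ satisfies
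$$\sum_ig_i(x_i)\ge\sum_ig_i(x_i')+\tau\gamma\ge\mathcal D-\Delta+\tau\gamma=L-\Delta. \qquad ∎$$

### B. Halfspaces containing the present odorants

We use Vapnik's relative deviation inequality [12]. Let $P_m$ be the empirical measure of $m$ independent samples from $P$. Let a class of sets cut out at most $\Pi$ subsets from any $2m$ points. Then, except with probability at most $4\Pi e^{-m\xi^2/4}$, every set $B$ in the class satisfies
$$P_m(B)\ge P(B)-\xi\sqrt{P(B)}. \tag{S1}$$
For closed halfspaces in $\mathbb R^r$, including the empty set and the whole space, Sauer's lemma gives $\Pi\le(2em/(r+1))^{r+1}$ when $2m\ge r+1$.

**Proposition 5.** *Let $0<\varepsilon<1$, and let $n=M/K$ be sufficiently large in terms of $\varepsilon$ alone. Draw $K$ independent points from any product measure $P=\mu_1\times\dots\times\mu_M$. With probability at least $1-\varepsilon$, every halfspace $H=\{x:w\cdot x\le b\}$ containing all of them has*
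$$P(H)\ge e^{-(\kappa+\varepsilon)n},$$
*with $\kappa=\kappa_K$. For the class of halfspaces with $w\ge0$, the same holds with $\kappa=1$.*

*Proof.* By Lemma 3, choose $\beta\le\varepsilon/100$, depending only on $\varepsilon$, such that $\kappa_k\le\kappa_K+\varepsilon/8$ for $(1-3\beta)K\le k\le K$.

Put $q=1/(nM)$. For each coordinate choose a quantile interval $\Omega_i=[l_i,h_i]$ with
$$\mu_i(x<l_i)\le q\le\mu_i(x\le l_i),\qquad \mu_i(x>h_i)\le q\le\mu_i(x\ge h_i).$$
Call a point *ordinary* if it lies in $\prod_i\Omega_i$. This has probability at least $1-2/n$. Let $\tilde\mu_i$ be the bounded distribution obtained by conditioning $\mu_i$ on $\Omega_i$, and let $\tilde\Lambda_i$ be its logarithmic moment generating function. For a set $T'$ of $k$ ordinary sample points, let $Z(i,T')$ be the score $Z_k$ of their $i$th coordinates, computed from $\tilde\mu_i$. In the case $w\ge0$, use $Z_k^-$ instead.

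The following three events have probability tending to 1 as $n\to\infty$, uniformly in $K$ and $P$.

*(a) At most $\beta K$ sample points are not ordinary.* By Markov's inequality, this fails with probability at most $2/(\beta n)$.

*(b) Every set $T'$ of at least $(1-3\beta)K$ ordinary sample points has $\sum_iZ(i,T')\le(\kappa+\varepsilon/4)M$.* Fix a set of indices and condition on those points being ordinary. The $M$ scores are then independent, have means at most $\kappa+\varepsilon/8$, and obey the tail bound of Lemma 1. Bernstein's inequality and a union bound give failure probability at most $2^Ke^{-c_0\varepsilon^2nK}$, where $c_0>0$ is absolute.

*(c) Every closed halfspace $B$ that depends on at most $r=\lfloor3K/n\rfloor$ coordinates contains at least $(P(B)-\beta)K$ sample points.* This is trivial if $r=0$. Otherwise $K\ge n/3$ and $r\ge3K/(2n)$, and this class has
$$\ln\Pi\le r\ln\frac{eM}{r}+(r+1)\ln\frac{2eK}{r+1}=O\!\left(\frac{K\ln n}{n}\right).$$
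Apply Eq. (S1) with $m=K$ and $\xi=\beta$.

Assume (a)–(c). Set $L=(\kappa+\varepsilon/2)n\le3n$ and $A=n^4$, so that $\Delta=O(\sqrt{n\ln n})$. Suppose that $H$ contains the sample and $P(H)<\frac12e^{-L-\Delta}$. Lemma 4, with $u=-w$, gives functions $g_i(x)=\theta_ix-a_i$. If $w\ge0$, all $\theta_i\le0$.

*Coordinates where the cap matters.* Let $\eta_i=\mu_i(g_i>\ln A)$ and $R=\{i:\eta_i\ge q\}$. Since $\sum_i\eta_i\le3/n^3$, we have $|R|\le3K/n$. Consider the halfspace
$$B=\Big\{x:\sum_{i\in R}g_i(x_i)\le\ln n\Big\}.$$
Outside $B$, either some $g_i$ exceeds $\ln A$, or the mean-one variable $\prod_{i\in R}\min(A,e^{g_i})$ exceeds $n$. Hence $P(B)\ge1-3/n^3-1/n\ge1-\beta$. By (a) and (c), the set $T'$ of ordinary sample points in $B$ has size $k\ge(1-3\beta)K$.

*The other coordinates.* If $i\notin R$, then $g_i\le\ln A$ throughout $\Omega_i$. Otherwise, being monotone, $g_i$ would exceed $\ln A$ on $(-\infty,l_i]$ or on $[h_i,\infty)$, and each of these has probability at least $q$. Lemma 4(1) therefore gives
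$$a_i\ge\tilde\Lambda_i(\theta_i)+\ln\mu_i(\Omega_i).$$
So the average of $g_i$ over $T'$ is at most $Z(i,T')/k-\ln\mu_i(\Omega_i)$. Also $-\sum_i\ln\mu_i(\Omega_i)\le-\ln(1-2/n)\le1$.

Average Lemma 4(3) over $T'$. Since scores are nonnegative, (b) gives
$$(\kappa+\varepsilon/2)n-\Delta\le\ln n+1+\frac{(\kappa+\varepsilon/4)n}{1-3\beta}\le\ln n+1+(\kappa+\varepsilon/3)n .$$
This is false for large $n$. Hence $P(H)\ge\frac12e^{-L-\Delta}\ge e^{-(\kappa+\varepsilon)n}$. ∎

### C. Proof of Theorem 1

Put $\lambda=\ln(N/K)$. We use $1\le\kappa<2$ from Theorem 3, whose proof in Sec. S4 relies only on Lemma 1.

Adding zero rows does not change the survivors, so assume $M=\lfloor(1-\varepsilon)K\lambda/\kappa\rfloor$. Apply Proposition 5 to the present columns, with $\varepsilon/4$ in place of $\varepsilon$. With probability at least $1-\varepsilon/4$, every halfspace of the permitted type that contains them has measure at least
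$$p=(K/N)^{1-3\varepsilon/4}.$$

Now apply Eq. (S1) to the $N-K$ absent columns, with all halfspaces in $\mathbb R^M$ and $\xi=\sqrt p/2$. Here $\ln\Pi=O(K\lambda^2)$, while $(N-K)\xi^2/4\ge Ke^{3\varepsilon\lambda/4}/32$. So, with probability tending to 1 as $\lambda\to\infty$, every halfspace of measure at least $p$ contains at least $(N-K)p/2\ge K(N/K)^{\varepsilon/2}$ absent columns.

Finally, let $(w,b)$ be a silent virtual receptor that eliminates everything that can be eliminated. The halfspace $w\cdot x\le b$ contains the present columns, and every column in it survives. ∎

## S3. Construction of the receptors

We prove Theorem 2. Fix a small $\delta>0$ and let $\lambda=\ln(N/K)$. Constants in $O(\cdot)$ depend only on $\delta$.

By Eq. (1), Theorem 3 and Lemma 2, there are a bounded $\mu$ and a rule $\hat\theta$ with
$$J:=\mathbb E\sum_j\ell_j\ge(1-\delta)\kappa,\qquad \mathbb E\sum_j\ell_j^2=O(1).$$
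In the excitatory case, $\hat\theta\le0$. Scores are invariant under increasing affine maps, so we may take $\mu$ on $[0,1]$.

Use a first block of $M_1=\lceil(1+\delta)K\lambda/J\rceil$ receptors with distribution $\mu$. Use a second block of $M_2=\lceil\delta K\lambda\rceil$ receptors with sensitivities uniform on $\{0,1\}$. For small $\delta$ and large $\lambda$, we have $M_1+M_2+1\le(1+\varepsilon)K\lambda/\kappa$.

### A. An approximately silent virtual receptor

For each row $i$ of the first block, let $\theta_i$ be the value of $\hat\theta$ on the $K$ present entries. Define
$$s_j=\sum_{i\le M_1}[\theta_iS_{ij}-\Lambda(\theta_i)],\qquad L=M_1J/K\ge(1+\delta)\lambda,$$
and put $u_j=\tau(L-s_j)$ with $\tau=\lambda^{-1/4}$.

For $j\in T$, symmetry among the present odorants and independence of the rows give $\mathbb Es_j=L$ and $\operatorname{Var}s_j=O(M_1/K)$. For $j\notin T$, the column is independent of the $\theta_i$, so $\mathbb Ee^{s_j}=1$. Thus
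$$\mathbb Eu_j^2=O(\sqrt\lambda)\quad(j\in T),\qquad \mathbb Ee^{-u_j/\tau}=e^{-L}\quad(j\notin T). \tag{S2}$$

### B. Making the silence exact

Replace each entry $x$ of the second block by $2x-1$. This gives a sign matrix $G$, with columns $G_j$ and rows $G^{(i)}$. We seek $v\in\mathbb R^{M_2}$, $v\ge0$, such that
$$u_j+v\cdot G_j=0\quad(j\in T),\qquad u_j+v\cdot G_j\ge1\quad(j\notin T). \tag{S3}$$
The left side is an affine function of $S_j$, with weights $-\tau\theta_i$ on the first block and $2v$ on the second. So Eq. (S3) gives a silent virtual receptor that eliminates all absent odorants. It is excitatory when all $\theta_i\le0$.

Put $u_j'=u_j-\mathbf 1[j\notin T]$ and
$$\mathcal Z=\{z\in\mathbb R^N:\ \|z\|_2=1,\ \ z_j\ge0\ \text{for }j\notin T,\ \ u'\cdot z\le0\}.$$
By Farkas' lemma, if Eq. (S3) has no solution $v\ge0$, then some $z\in\mathcal Z$ has $Gz\le0$. The same conclusion holds if the columns $G_j$, $j\in T$, are linearly dependent, because a unit null vector supported on $T$, or its negative, belongs to $\mathcal Z$. The decoder knows $Gc$. It therefore suffices to show that, with high probability, no $z\in\mathcal Z$ has $Gz\le0$.

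We follow the width argument of Gordon and Mendelson, as presented in [13]. For a unit vector $z$, the variable $G^{(i)}\cdot z$ is symmetric, with variance 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E(G^{(i)}\cdot z)_+\ge1/(2\sqrt3)>1/4$. So failure implies
$$\Psi:=\sup_{z\in\mathcal Z\cup\{0\}}\sum_i\Big[\mathbb E_G(G^{(i)}\cdot z)_+-(G^{(i)}\cdot z)_+\Big]\ge M_2/4 .$$

Condition on the first block, which determines $\mathcal Z$. The contraction inequality [14] states that $\mathbb E\sup_t\sum_i\sigma_i\psi(t_i)\le\mathbb E\sup_t\sum_i\sigma_it_i$ for independent uniform signs $\sigma_i$, a 1-Lipschitz $\psi$, and $t$ ranging over a bounded set. Symmetrization and contraction give
$$\mathbb E_G\Psi\le2\sqrt{M_2}\;\mathbb E_G\sup_{z\in\mathcal Z\cup\{0\}}h\cdot z,\qquad h=M_2^{-1/2}\sum_iG^{(i)} .$$
For $z\in\mathcal Z$,
$$h\cdot z\le(h-u')\cdot z\le\Big[\sum_{j\in T}(h_j-u_j)^2+\sum_{j\notin T}(h_j+1-u_j)_+^2\Big]^{1/2}.$$

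Now average over both blocks. By Eq. (S2), the first sum has mean $O(K\sqrt\lambda)$. For the second, use $x_+^2\le e^{x/\tau}$, which holds for $\tau\le1$, and $\mathbb Ee^{h_j/\tau}\le e^{1/(2\tau^2)}$. Its mean is at most
$$N\exp\big(\tfrac12\sqrt\lambda+\lambda^{1/4}-(1+\delta)\lambda\big)\le K$$
for large $\lambda$. Hence $\mathbb E\Psi=O(\sqrt{M_2K}\,\lambda^{1/4})$. Since $\Psi\ge0$, Markov's inequality bounds the failure probability by $4\mathbb E\Psi/M_2=O(\lambda^{-1/4})$. ∎

## S4. Estimates of the constants

We prove Theorem 3. The upper bounds $1$ and $1+\ln2$ are in Lemma 1.

### A. Examples

Fix $K$. Let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$, and put $Y_j=U_j^{1/\alpha}$ and $U=\max_jU_j$. The variable $-K\ln U$ is exponential with mean 1. For $\alpha\le1$ and fixed $\sigma>0$,
$$\mathbb Ee^{-\sigma Y_1}\le\Gamma(1+\alpha)\sigma^{-\alpha}\le\sigma^{-\alpha}.$$
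We will evaluate scores at $\theta=-\sigma$, where $\sigma=\alpha U^{-1/\alpha}$. As $\alpha\to0$, almost surely
$$\sigma\to\infty,\qquad \sigma^{-\alpha}\to U,\qquad \sigma\sum_jY_j\le K\alpha\to0 .$$

*The power law.* For $X_j=Y_j$, these limits give $\liminf Z_K^-\ge-K\ln U$. Fatou's lemma yields $\sup_\mu\mathbb EZ_K^-=1$.

*The case $K=1$.* Let $X_1$ equal $Y_1$ or $1-Y_1$ with equal probability. In the first case,
$$e^{\Lambda(-\sigma)}\le\tfrac12\sigma^{-\alpha}+e^{-\sigma/2}+(1-2^{-\alpha})\to U/2 .$$
The second case is symmetric. Hence $\liminf Z_1\ge\ln2-\ln U$, and $\kappa_1=1+\ln2$.

*Rare strong binding.* Independently for each $j$, let $X_j=1$ with probability $s=\nu/K$, where $0<\nu<1$, and let $X_j=Y_j$ otherwise. Let $B$ be the number of ones. As $\alpha\to0$, we have $\bar X\to B/K$ and $\Lambda(\theta)\to\ln(1-s+se^\theta)$ for each fixed $\theta$. Therefore
$$\liminf Z_K\ge B\ln\frac B\nu+(K-B)\ln\frac{K-B}{K-\nu}. \tag{S4}$$
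When $B=0$, we instead use $e^{\Lambda(-\sigma)}\le(1-s)\sigma^{-\alpha}+se^{-\sigma}\to(1-s)U$. This adds $-K\ln U$ to the right side of Eq. (S4).

The last term of Eq. (S4) has nonnegative mean by Jensen's inequality. Also $B\ln B\ge2\ln2\,(B-1)_+$ for nonnegative integers $B$. With $P_0=(1-\nu/K)^K$, Fatou's lemma gives
$$\kappa_K\ge\nu\ln(1/\nu)+P_0+2\ln2\,(\nu-1+P_0).$$
Since $P_0\ge1-\nu$, the choice $\nu=e^{-2}$ gives $\kappa_K\ge1+e^{-2}$. For $\nu=1/5$, the right side tends to $1.1665\ldots$ as $K\to\infty$.

### B. Upper bound for large $K$

We show that the two tail bounds of Lemma 1 cannot both be tight. Let $\mu$ be bounded and nondegenerate, shifted to have mean zero. For an independent copy $X'$ of $X$,
$$\Lambda''e^{2\Lambda}=\tfrac12\,\mathbb E\big[(X-X')^2e^{\theta(X+X')}\big].$$
This is convex in $\theta$. After replacing $X$ by $-X$ if necessary, it is nondecreasing for $\theta\ge0$. On that range $\Lambda'''+2\Lambda'\Lambda''\ge0$, so $\Lambda''+(\Lambda')^2$ is nondecreasing.

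Write $x=\Lambda'(\theta)$ and $v(x)=\Lambda''(\theta)=1/I''(x)$. Then $v(x)+x^2$ is nondecreasing on $[0,x_*)$, where $x_*$ is the top of the support. For $0\le y\le x<x_*$, it follows that
$$I''(y)\ge\frac1{v(x)+x^2},\qquad I(x)\ge\frac{x^2}{2(v(x)+x^2)} .$$
Since $v(x)\to0$ as $x\to x_*$, the function $I$ reaches $1/4$ at some $x_1<x_*$. For $0<x\le x_1$, the second inequality gives $x^2\le v(x)$, and the first then gives $I''(y)\ge I''(x)/2$. Consequently
$$I'(x)^2=2\int_0^xI'(y)I''(y)\,dy\ge I(x)I''(x).$$
Thus $\ln I$ is concave on $(0,x_1]$.

Let $t=\ln(1+e)$ and $K\ge6$. Choose $x_0\in(0,x_1)$ with $KI(x_0)=t$, and put $\theta_0=I'(x_0)$. The variable
$$W=\exp\big(K[\theta_0\bar X-\Lambda(\theta_0)]\big)=\exp\big(t+KI'(x_0)(\bar X-x_0)\big)$$
has mean 1. There are three cases.

- If $0<\bar X\le x_1$, concavity of $\ln I$ and Bernoulli's inequality give $e^{-t}W\ge(Z_K/t)^t\ge1+Z_K-t$.
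- If $\bar X\le0$, then $Z_K=Z_K^-$.
- If $\bar X>x_1$, then $Z_K=Z_K^+>K/4$.

In every case,
$$Z_K\le t-1+e^{-t}W+(Z_K^--t+1)_++Z_K^+\,\mathbf 1[Z_K^+>K/4].$$
Taking means and using Lemma 1,
$$\mathbb EZ_K\le t-1+e^{-t}+e^{1-t}+(1+K/4)e^{-K/4}=\ln(1+e)+(1+K/4)e^{-K/4}.$$
Taking the supremum over $\mu$ and letting $K\to\infty$ completes the proof. ∎
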